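# How Rich Can the Language of Strong Admissibility Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pass characterize iterated admissibility using *strong admissibility*, which requires a player to give positive probability to every formula consistent with the appropriate level of rationality of the others. They work with a countable language $\mathcal L^3$, and observe that the requirement cannot be met for its infinitary extension $\mathcal L^4$. Here we consider the languages between these two that are closed under Boolean operations and rational probability thresholds, in finite games with at least two players and at least two strategies each. Countability, up to logical equivalence, is shown to be necessary and sufficient in two senses. A language built up from finite linear inequalities with real coefficients gives the characterization iff it is countable. An arbitrary language is countable iff it gives the characterization after the addition of any one formula of $\mathcal L^4$. Nevertheless, some languages with continuum many inequivalent formulas give the characterization at every round of deletion. For each $r$, there is also one that gives it for exactly $r$ rounds.

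## 1 Introduction

A cautious player rules nothing out. Pearce (1984) showed that the strategies such a player can rationally choose are those that are not weakly dominated. It is harder to say what caution means when weakly dominated strategies are deleted repeatedly, since the later rounds do rule things out (Samuelson 1992). Brandenburger, Friedenberg, and Keisler (2008) deal with this by using lexicographic probabilities and complete type structures.

Halpern and Pass (2009), henceforth HP, use ordinary probabilities and a version of the "all I know" operator of Levesque (1990) and Halpern and Lakemeyer (2001). In their account, a player is rational at level $k+1$ if he best responds, is certain that the others are rational at level $k$, and gives positive probability to every statement about them that is consistent with this.

The account depends on which statements are available. HP treat a language that describes only strategies, and a countable language $\mathcal L^3$ that also describes beliefs of every finite order. They note that one cannot go all the way to $\mathcal L^4$, which allows countable conjunctions and real thresholds, since it has uncountably many mutually exclusive formulas. How far can one go?

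Here we study the languages in between. We first show that the choice of language cannot change which strategies are selected: if level $k$ is satisfiable for all players, it selects exactly the strategies that survive $k$ rounds of deletion. Thus each language has a *rank*, the number of rounds for which the characterization holds. The rank of $\mathcal L^3$ is infinite, and that of $\mathcal L^4$ is 0. We prove three main results. Throughout, the game is finite, there are at least two players with at least two strategies each, and languages are closed under Boolean operations and rational probability thresholds.

The first result concerns *finitary* languages, those built up from finite linear inequalities between probabilities, with real coefficients. Such a language has infinite rank iff it is countable; otherwise its rank is at most 1 (Theorem 3.2). The reason need not be the one that HP identified. A language can have no uncountable family of mutually exclusive formulas, and yet acquire one on the states where a player is cautious.

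The second result applies to all languages. "All I know is $\varphi$" is consistent for every consistent $\mathcal L^4$ formula $\varphi$ about the other players iff the language is countable. Moreover, every uncountable language can be reduced to rank 0 by adding a single countable conjunction of $\mathcal L^3$ formulas (Theorem 4.1). No set-theoretic hypothesis beyond ZFC is needed.

These results suggest that countability is necessary for HP's characterization. The third result shows that it is not. There is a language of infinite rank with continuum many inequivalent formulas, and all the states needed to satisfy its rationality conditions fit in one countable structure. The same construction gives a language of each finite rank (Theorem 5.1). So while two rounds suffice to test a finitary language, no finite number of rounds suffices in general.

Later work on iterated admissibility has varied the notion of caution in other ways. Halpern and Pass (2019) and Catonini and De Vito (2023) require caution only about strategies. Keisler and Lee (2023) show that the possibility of common assumption of rationality depends on how much caution is demanded. In these settings, caution about a given event amounts to countably many conditions. To our knowledge, uncountable languages other than $\mathcal L^4$ have not been analyzed. Whether the first round is satisfiable is a countably additive version of the classical problem of finding a strictly positive measure on a Boolean algebra (Horn and Tarski 1948; Kelley 1959). Our proofs also use Hausdorff's (1936) independent family and an idea from Erdős's (1964) solution of Wetzel's problem.

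## 2 Languages and Strong Admissibility

Fix a finite normal-form game with $n\ge2$ players. Let $\Sigma_i$ be the set of strategies of player $i$, and let $a_i,b_i$ be two distinct elements of it. Put $X_i^0=\Sigma_i$, and let $X_i^{k+1}$ consist of the strategies in $X_i^k$ that no mixed strategy weakly dominates with respect to $X^k_{-i}$. By a theorem of Pearce (1984), $\sigma\in X_i^{k+1}$ iff $\sigma\in X_i^k$ and $\sigma$ is a best response to a distribution with support exactly $X^k_{-i}$. We also need the following standard fact:

$$\text{Every distribution with support contained in } X^k_{-i}\text{ has a best response in }X_i^{k+1}.\tag{1}$$

To see this, suppose first that the support is all of $X^k_{-i}$. There is a best response in $X_i^k$, trivially if $k=0$ and by induction otherwise. Pearce's theorem puts it in $X_i^{k+1}$. The general case follows by taking limits, since $\Sigma_i$ is finite.

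We work in the canonical structure, that is, the universal type space (Mertens and Zamir 1985; Brandenburger and Dekel 1993). It provides uncountable compact metric spaces $\Omega_1,\dots,\Omega_n$ with
$$\Omega_i=\Sigma_i\times\Delta(\Omega_{-i}),\qquad \Omega_{-i}=\prod_{j\ne i}\Omega_j,$$
up to a homeomorphism that we suppress. Here $\Delta$ denotes the set of countably additive Borel probabilities. Thus a *state* of player $i$ is a pair $(\sigma,\mu)$ consisting of a strategy and a belief. Among the states are $o_i=(a_i,\delta_{o_{-i}})$, at which the profile $(a_1,\dots,a_n)$ is commonly believed.

We identify a formula with the set of states where it holds, so equivalent formulas are counted only once. The formula $\mathit{play}_i(\sigma)$ says that $i$ plays $\sigma$, and $\mathit{RAT}_i$ says that his strategy is a best response to his belief. For Borel $\psi\subseteq\Omega_{-i}$, the formula $\mathit{pr}_i(\psi)\ge\alpha$ holds at $(\sigma,\mu)$ iff $\mu(\psi)\ge\alpha$. A formula about $j$ is also viewed as a subset of $\Omega_{-i}$ for each $i\ne j$.

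**Definition 2.1:** A *language* $\mathcal L$ consists of a Boolean algebra $\mathcal L_i$ of Borel subsets of $\Omega_i$ for each player $i$, such that $\mathcal L_i$ contains

- $\mathit{RAT}_i$ and all the formulas $\mathit{play}_i(\sigma)$; and
- $\mathit{pr}_i(\psi)\ge\alpha$ for all rational $\alpha$ and all $\psi\in\mathcal L_{-i}$.

Here $\mathcal L_{-i}$ is the algebra on $\Omega_{-i}$ generated by the $\mathcal L_j$ with $j\ne i$. ∎

By Boolean closure, a language also contains $\mathit{pr}_i(\psi)>\alpha$ and $\mathit{pr}_i(\psi)=\alpha$ for rational $\alpha$. The language *generated* by a set of formulas is the smallest one containing them. It is countable if the set is.

The smallest language is $\mathcal L^3$. We use the standard facts that $\mathcal L^3_i$ separates the points of $\Omega_i$ and generates its Borel sets (see Heifetz and Samet 1998). The same then holds for $\mathcal L^3_{-i}$ and $\Omega_{-i}$. Closing under countable conjunctions therefore gives the largest language, $\mathcal L^4$, which consists of all Borel sets.

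**Definition 2.2:** Fix a language $\mathcal L$. A belief $\mu$ of player $i$ *fits* a set $E\subseteq\Omega_{-i}$ if some Borel subset of $E$ has probability 1 and $\mu(\psi)>0$ for every $\psi\in\mathcal L_{-i}$ that meets $E$. Let $O_iE$ ("all $i$ knows is $E$") be the set of states of $i$ whose belief fits $E$. Put $F_i^0=\Omega_i$ and
$$F_i^{k+1}=\mathit{RAT}_i\wedge\mathit{PLAYCON}_i^k\wedge O_i(F^k_{-i}),$$
where $F^k_{-i}=\prod_{j\ne i}F_j^k$ and $\mathit{PLAYCON}_i^k$ says that $i$'s strategy is played at some state of $F_i^k$. The language *supports $k$ rounds* if $F_i^k\ne\emptyset$ for all $i$. Its *rank* is the supremum of such $k$. ∎

For $\mathcal L^3$, this is HP's strong admissibility with two adjustments. We let $\psi$ range over Boolean combinations of formulas about the other players, so that it can describe a whole strategy profile. We also include the conjunct $\mathit{PLAYCON}$ from Halpern and Pass (2019), which keeps a deleted strategy from returning at a later round. For an uncountable language we do not assume that $F_i^k$ is Borel. As in HP, belief in a possibly nonmeasurable set is interpreted by inner measure.

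Call a family of formulas an *antichain on $E$* if their intersections with $E$ are nonempty and pairwise disjoint.

**Lemma 2.3:** *Suppose that $\mu$ fits $E$.*

*(a) For $\psi\in\mathcal L_{-i}$, we have $\mu(\psi)>0$ iff $\psi$ meets $E$.*

*(b) Every antichain on $E$ in $\mathcal L_{-i}$ is countable.*

*(c) Every probability with a strictly positive density with respect to $\mu$ fits $E$. So does $w\mu+(1-w)\nu$ if $0<w\le1$ and $\nu$ has finite support contained in $E$.*

**Proof:** Parts (a) and (c) are immediate from the definition. By (a), the members of an antichain have positive probability and their pairwise intersections have probability 0. This gives (b). ∎

The next result says that the characterization can fail only by becoming unsatisfiable.

**Proposition 2.4:** *The following are equivalent:*

*(a) $\mathcal L$ supports $k$ rounds;*

*(b) for all $i$ and all $h\le k$, the strategies played at states of $F_i^h$ are exactly those in $X_i^h$.*

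*If these conditions hold and $\mu$ fits $F^k_{-i}$, then $(\sigma,\mu)\in F_i^{k+1}$ iff $\sigma\in X_i^k$ and $\sigma$ is a best response to $\mu$. There is at least one such $\sigma$.*

**Proof:** Since $X_i^k\neq\emptyset$, (b) implies (a). Suppose that (a) holds. If $F_i^{h+1}$ is nonempty then so is $F_j^h$ for every $j$, so all the sets $F_i^h$ with $h\le k$ are nonempty. We prove (b) by induction on $h$, the case $h=0$ being trivial.

Let $h<k$ and $(\sigma,\mu)\in F_i^{h+1}$. By Lemma 2.3(a) and the induction hypothesis, the marginal of $\mu$ on strategies has support $X^h_{-i}$, and $\sigma\in X_i^h$. Hence $\sigma\in X_i^{h+1}$. Conversely, each $\sigma'\in X_i^{h+1}$ is a best response to some distribution with support $X^h_{-i}$. Rescaling $\mu$ on each strategy profile gives a belief $\mu'$ with this marginal. By Lemma 2.3(c), $(\sigma',\mu')\in F_i^{h+1}$.

The last claims follow from (b) and (1). ∎

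HP's characterization is the case $\mathcal L=\mathcal L^3$ of the following corollary.

**Corollary 2.5:** *If $\mathcal L$ is countable, then some belief fits each nonempty $E\subseteq\Omega_{-i}$, and $\mathcal L$ has infinite rank.*

**Proof:** Choose a point in each nonempty set $\psi\cap E$ with $\psi\in\mathcal L_{-i}$, and take a probability concentrated on these points that is positive on all of them. It fits $E$. Now use Proposition 2.4 and induction. ∎

We end this section with some terminology for arguments by induction on formulas. Suppose that $\mathcal L$ is given by a set of generators. Each formula in $\mathcal L_i$ then has a finite *expression*: a Boolean combination of generators about $i$, of $\mathit{play}_i(\sigma)$ and $\mathit{RAT}_i$, and of formulas $\mathit{pr}_i(\psi)\ge\alpha$, where $\psi$ is a Boolean combination of expressions about the other players. Its *depth* is the depth of nesting of the operators $\mathit{pr}$, with $\mathit{RAT}_i$ counted as having depth 1. Generators have depth 0 unless we say otherwise.

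Given an expression $\varphi$ about $i$, list the expressions about other players from which the arguments of its outermost operators $\mathit{pr}_i$ are built. A *cell* of $\varphi$ specifies a strategy profile in $\Sigma_{-i}$ and a truth value for each listed expression. The cells, some of which may be empty, partition $\Omega_{-i}$. If $\varphi$ has depth $d\ge1$, each cell is a product of formulas of depth less than $d$, one for each $j\ne i$. The *cell vector* of a belief is the vector of probabilities that it gives the cells.

Let $K$ be the countable subfield of $\mathbb R$ generated by the payoffs. Consider the following affine functions of the cell vector:

- its coordinates;
- the differences between the expected payoffs of two strategies of $i$; and
- the numbers $\mu(\psi)-\alpha$ for the outermost formulas $\mathit{pr}_i(\psi)\ge\alpha$ of $\varphi$.

Two probability vectors are *similar* if each of these functions has the same sign (positive, zero, or negative) on both. Given $i$'s strategy and the truth values of the generators about $i$, the truth of $\varphi$ depends only on the similarity class of the cell vector. Each class is a relatively open subset of an affine space defined over $K$, so

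$$\text{the vectors with entries in }K\text{ are dense in each similarity class.}\tag{2}$$

## 3 Finitary Languages

An obvious way to enlarge $\mathcal L^3$ is to allow some real thresholds, or some linear inequalities in the style of Fagin, Halpern, and Megiddo (1990).

**Definition 3.1:** A language is *finitary* if it is the union of languages $\mathcal L^3=\mathcal L^{(0)}\subseteq\mathcal L^{(1)}\subseteq\cdots$, where $\mathcal L^{(d+1)}$ is generated by $\mathcal L^{(d)}$ and an arbitrary set of formulas
$$c_1\mathit{pr}_i(\psi_1)+\dots+c_m\mathit{pr}_i(\psi_m)\ge c_0$$
with $c_0,\dots,c_m\in\mathbb R$ and $\psi_1,\dots,\psi_m\in\mathcal L^{(d)}_{-i}$. ∎

**Theorem 3.2:** *For a finitary language $\mathcal L$, the following are equivalent:*

*(a) $\mathcal L$ is countable;*

*(b) $\mathcal L$ has infinite rank;*

*(c) $\mathcal L$ supports two rounds.*

**Proof:** Corollary 2.5 shows that (a) implies (b), and (b) clearly implies (c). For the remaining implication we use a lemma that holds for all languages.

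**Lemma 3.3:** *If some $\mathcal L_j$ contains an uncountable family that is linearly ordered by inclusion, then $\mathcal L$ has rank at most 1.*

**Proof:** We can assume that $\mathcal L$ supports one round, and that the family contains neither $\emptyset$ nor $\Omega_j$. Choose $i\ne j$ and a belief $\mu$ that fits $\Omega_{-i}$. For each $\psi$ in the family, $0<\mu(\psi)<1$. We can rescale $\mu$ on $\psi$ and on its complement so that each has probability $1/2$. By Lemma 2.3(c) and Proposition 2.4, the formula $\mathit{pr}_i(\psi)=1/2$ meets $F_i^1$.

If $\psi\subsetneq\psi'$, then every belief that fits $\Omega_{-i}$ gives $\psi'$ strictly greater probability than $\psi$. So the formulas $\mathit{pr}_i(\psi)=1/2$ form an uncountable antichain on $F_i^1$, and hence on $F^1_{-j}$. By Lemma 2.3(b), $F_j^2=\emptyset$. ∎

Now suppose that $\mathcal L$ is finitary and uncountable. Choose the least $d$ such that $\mathcal L^{(d+1)}$ is uncountable. The inequalities added at that stage define uncountably many sets, while $\mathcal L^{(d)}$ provides only countably many finite partitions. So there are a player $i$ and a partition $P_1,\dots,P_m$ of $\Omega_{-i}$ into nonempty formulas of $\mathcal L_{-i}$ such that $\mathcal L_i$ contains uncountably many distinct sets of the form
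$$\sum_l c_l\,\mathit{pr}_i(P_l)\ge0.$$
(The constant term is absorbed using $\sum_l\mathit{pr}_i(P_l)=1$.)

We can assume that all the coefficient vectors have the same pattern of signs. This pattern has both a positive and a negative entry, since otherwise it would determine the set. The ratios $c_l/c_{l'}$ with $c_l>0>c_{l'}$ then determine $c$ up to a positive multiple, so one of these ratios takes uncountably many values.

Fix that pair $l,l'$ and conjoin each inequality with $\mathit{pr}_i(P_l\vee P_{l'})=1$. We obtain
$$\mathit{pr}_i(P_l\vee P_{l'})=1\ \wedge\ \mathit{pr}_i(P_l)\ge\beta,\qquad \beta=\frac{-c_{l'}}{c_l-c_{l'}}\in(0,1).$$
These formulas belong to $\mathcal L_i$, decrease strictly with $\beta$, and occur for uncountably many $\beta$. By Lemma 3.3, (c) fails. ∎

Two rounds cannot be replaced by one in Theorem 3.2.

**Proposition 3.4:** *The finitary language generated by the formulas $\mathit{pr}_1(\mathit{play}_2(a_2))>\beta$, for real $\beta\in(0,1)$, has rank exactly 1.*

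**Proof:** The rank is at most 1 by Lemma 3.3. Let $S_1,\dots,S_n$ be the smallest sets such that $S_i$ contains $o_i$ and every state whose belief has finite support in $S_{-i}$ and weights in $K$. These sets are countable. It suffices to show that every nonempty $\varphi\in\mathcal L_i$ meets $S_i$, since a probability that is positive on every point of $S_{-i}$ then fits $\Omega_{-i}$.

We use induction on depth, counting the generators as having depth 1. Depth 0 is clear. Otherwise, let $(\sigma,\mu)$ satisfy $\varphi$, and let $p$ be its cell vector. Each cell of positive probability meets $S_{-i}$, by the induction hypothesis. So we need only find a vector similar to $p$, with entries in $K$, that gives the same truth values to the finitely many generators about $i$ in $\varphi$.

If $i\ne1$, this follows from (2). If $i=1$, let $g$ be the linear function giving the probability of $\mathit{play}_2(a_2)$. If $g$ is constant on the similarity class of $p$, use (2) again. If not, then for every $\eta>0$ the similar vectors $p'$ with $g(p)-\eta<g(p')<g(p)$ form a nonempty relatively open set. By (2), one of them has entries in $K$. For small $\eta$, it satisfies the same relevant inequalities $g>\beta$ as $p$. ∎

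## 4 Characterizing the Countable Languages

We now allow arbitrary languages. Write $\mathcal L[\chi]$ for the language generated by $\mathcal L$ and one further formula $\chi$.

**Theorem 4.1:** *For every language $\mathcal L$, the following are equivalent:*

*(a) $\mathcal L$ is countable;*

*(b) $O_i\varphi\ne\emptyset$ for every player $i$ and every nonempty Borel set $\varphi\subseteq\Omega_{-i}$;*

*(c) $\mathcal L[\chi]$ has infinite rank for every player $i$ and every $\chi\in\mathcal L^4_i$;*

*(d) $\mathcal L[\chi]$ supports one round for every player $i$ and every countable conjunction $\chi$ of formulas in $\mathcal L^3_i$.*

The proof attaches an analytic function to each formula, and looks for a point at which these functions take uncountably many values. Erdős (1964) showed that every uncountable family of entire functions has such a point iff the continuum hypothesis fails. The second case of the proof avoids this dependence by making use of the points at which two of the functions agree.

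**Proof:** By Corollary 2.5, (a) implies both (b) and (c). Clearly (c) implies (d). So suppose that $\mathcal L_j$ is uncountable, and choose $i\ne j$. We show that (b) and (d) both fail. If no belief of $i$ fits $\Omega_{-i}$, they fail with $\varphi$ and $\chi$ equal to *true*. Otherwise we use the following lemma.

**Lemma 4.2:** *Suppose that $\mathcal L_{-i}$ is uncountable and that $\lambda$ fits $\Omega_{-i}$. Then there is a countable conjunction $\chi$ of formulas in $\mathcal L^3_i$ such that $\mathcal L_i$ contains an uncountable antichain on $\chi$.*

**Proof:** Fix $y\in\Omega_{-i}$. Uncountably many nonempty formulas of $\mathcal L_{-i}$ omit $y$, and each has positive probability. So there is a rational $\alpha>0$ for which
$$\mathcal U=\{\psi\in\mathcal L_{-i}: y\notin\psi,\ \lambda(\psi)\ge2\alpha\}$$
is uncountable.

Enumerate $\mathcal L^3_{-i}$ as $\theta_0,\theta_1,\dots$, with $\theta_0=\Omega_{-i}$. For $s,t\in[0,1/2]$, define measures
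$$\rho_t(E)=\sum_{m\ge0}t^m\lambda(E\cap\theta_m),\qquad \nu_{s,t}=s\rho_t+\bigl(1-s\rho_t(\Omega_{-i})\bigr)\delta_y.$$
Since $\rho_t(\Omega_{-i})\le2$, each $\nu_{s,t}$ is a probability. For $\psi\in\mathcal U$, put $f_\psi(t)=\rho_t(\psi)$. Then $f_\psi(t)\ge2\alpha$ and $\nu_{s,t}(\psi)=sf_\psi(t)$. Thus

$$\nu_{s,t}(\psi)=\alpha\quad\text{iff}\quad s=\alpha/f_\psi(t),\tag{3}$$

and this value of $s$ always lies in $[0,1/2]$.

Distinct $\psi,\psi'\in\mathcal U$ give distinct power series. Indeed, if the coefficients agreed, the measures $\lambda(\psi\cap\cdot)$ and $\lambda(\psi'\cap\cdot)$ would agree on the algebra $\mathcal L^3_{-i}$, and hence on all Borel sets. The nonempty formula $\psi\triangle\psi'$ would then have probability 0, which is impossible. The series converge on the open unit disc, so $f_\psi-f_{\psi'}$ has only finitely many zeros in $[0,1/2]$.

For compact $D\subseteq[0,1/2]^2$, let
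$$\chi_D=\Sigma_i\times\{\nu_{s,t}:(s,t)\in D\}.$$
We claim that $\chi_D$ is a countable conjunction of formulas in $\mathcal L^3_i$. The map $\mu\mapsto(\mu(\theta_m))_m$ into $[0,1]^{\mathbb N}$ is injective, and its value at $\nu_{s,t}$ is continuous in $(s,t)$. So the beliefs in $\chi_D$ have compact image. Every other belief therefore satisfies a finite conjunction of strict rational bounds on the numbers $\mu(\theta_m)$ that no belief in $\chi_D$ satisfies. It follows that $\chi_D$ is the conjunction of all the formulas in $\mathcal L^3_i$ that contain it.

*Case 1: for some $t$, the set $\{f_\psi(t):\psi\in\mathcal U\}$ is uncountable.* Take $D=[0,1/2]\times\{t\}$, and choose one $\psi$ for each value. By (3), the corresponding formulas $\mathit{pr}_i(\psi)=\alpha$ form an uncountable antichain on $\chi_D$.

*Case 2: that set is countable for every $t\in[0,1/2]$.* Take $D=[0,1/2]^2$. For each $t$, choose distinct $\psi_t,\psi'_t\in\mathcal U$ with $f_{\psi_t}(t)=f_{\psi'_t}(t)$. Let $\nu^t$ be $\nu_{s,t}$ with $s=\alpha/f_{\psi_t}(t)$, and let $\gamma_t\in\mathcal L_i$ be the formula
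$$\mathit{pr}_i(\psi_t)=\alpha\ \wedge\ \mathit{pr}_i(\psi'_t)=\alpha.$$

The belief $\nu^t$ satisfies $\gamma_t$. By (3), if $\nu_{s,u}$ satisfies $\gamma_t$, then $u$ is one of the finitely many zeros of $f_{\psi_t}-f_{\psi'_t}$, and $u$ determines $s$. This has two consequences. First, the map $t\mapsto\nu^t$ is finite-to-one, so its range is uncountable. Second, only finitely many beliefs in $\chi_D$ satisfy $\gamma_t$.

Conjoin $\gamma_t$ with finitely many rational bounds on probabilities of the $\theta_m$ that separate $\nu^t$ from the rest of these beliefs. The result is a formula of $\mathcal L_i$ whose intersection with $\chi_D$ is $\Sigma_i\times\{\nu^t\}$. Taking one such formula for each distinct $\nu^t$ gives an uncountable antichain on $\chi_D$. ∎

Let $\chi$ be as in the lemma. By Lemma 2.3(b), no belief of $j$ fits $\chi$, so (b) fails. Conjoining the members of the antichain with $\chi$ gives uncountably many nonempty, pairwise disjoint formulas of $\mathcal L[\chi]$ about $i$. Hence $F_j^1$ is empty for that language, and (d) fails. ∎

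## 5 Uncountable Languages

Strong admissibility applies $O_i$ only to the particular sets $F^k_{-i}$. We now show that this leaves room for uncountable languages.

**Theorem 5.1:** *For every $r\in\{0,1,2,\dots\}\cup\{\infty\}$, there is a language of rank exactly $r$ in which each $\mathcal L_i$ has the cardinality of the continuum. For $r=\infty$, we can require in addition that*

*(a) for all $i$ and $k$, the formulas of $\mathcal L_i$ have continuum many distinct intersections with $F_i^k$; and*

*(b) there are countable sets $S_i\subseteq\Omega_i$ such that the beliefs at states of $S_i$ are concentrated on $S_{-i}$, and for all $k$, each $\sigma\in X_i^k$ is played at a state of $S_i\cap F_i^k$.*

The difficulty is the one seen in Lemma 3.3: a player must give positive probability to uncountably many exact statements such as $\mathit{pr}_j(\psi)=1/2$. We handle it by using probabilities that take few values. Say that a probability on $\Omega_i$ is *tame for* $E\subseteq\Omega_i$ if it is concentrated on a countable subset of $E$, is positive on every formula of $\mathcal L_i$ that meets $E$, and takes only countably many values on $\mathcal L_i$.

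To count values, we use the *table* of an expression $\varphi$ about $i$. Number its cells, and the generators that occur outside the scope of $\mathit{pr}_i$. In terms of these numbers, the table records the Boolean form of $\varphi$, its outermost thresholds, the cells that make up the argument of each outermost $\mathit{pr}_i$, and the strategy profile of each cell. There are only countably many tables.

We first construct tame probabilities for the whole space, and then pass from each round to the next.

### 5.1 The First Round

The next lemma shows that changing formulas on a countable set of states is enough to make the first round satisfiable. The index $x$ ranges over $\{0,1\}^{\mathbb N}$.

**Lemma 5.2:** *There are countable sets $W_i\subseteq\Omega_i$ with the following properties.*

*(a) The belief at each state of $W_i$ has finite support contained in $W_{-i}$.*

*(b) Given any Borel sets $\chi_{i,x}\subseteq\Omega_i$, there are Borel sets $q_{i,x}$, distinct for distinct $x$, that agree with $\chi_{i,x}$ outside $W_i$ and generate a language in which each $\Omega_i$ has a tame probability concentrated on $W_i$.*

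**Proof:** We attach states to finite labeled trees, define the $q_{i,x}$ using the labels, and then choose a tree at random.

*Labels.* A label is a pair $(N,A)$ with $N\ge1$ and $A\subseteq\{0,1\}^N$. Let $Z_x$ be the set of labels $(N,A)$ such that the first $N$ bits of $x$ form an element of $A$. This is Hausdorff's independent family. Choose a random label by taking $N$ with probability $2^{-N}$ and then taking $A$ uniformly.

For distinct $x_1,\dots,x_m$, each pattern of membership in $Z_{x_1},\dots,Z_{x_m}$ has positive rational probability. Indeed, its conditional probability given $N$ is always rational, and equals $2^{-m}$ once the prefixes of length $N$ are distinct.

*Trees.* An *$i$-tree* is either a single leaf or has an inner root. An inner root carries a strategy in $\Sigma_i$, a label, and a probability vector $(w_1,\dots,w_m)$ with positive entries in $K$. It has $m$ groups of children, each consisting of one $j$-tree for every $j\ne i$. There are countably many finite trees. By a *node* we mean a finite tree together with a position in it, so different trees have no node in common. Number all the leaf nodes, of all trees and players, by distinct positive integers.

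*States.* Define
$$c_i^0=(b_i,\delta_{o_{-i}}),\qquad c_i^{m+1}=(a_i,\delta_{c^m_{-i}})\quad(m\ge0),\qquad e_i^m=(b_i,\delta_{c^m_{-i}})\quad(m\ge1).$$
By induction, $o_i,c_i^0,c_i^1,\dots$ are distinct. Hence the $e_i^m$ are distinct from these states and from each other. Give a leaf node of player $i$ with number $m$ the state $e_i^m$. Give an inner node with strategy $\sigma$ and weights $w$ the state $(\sigma,\sum_lw_l\delta_{y_l})$, where $y_l$ is the profile of the states of its $l$th group of children.

We claim that distinct nodes of the same player have distinct states. Call the components of the atoms of $\mu$ the *successors* of $(\sigma,\mu)$. From the state of an inner node, some $e_j^m$ can be reached by taking successors one or more times. This is not so for any of the states $o_i,c_i^m,e_i^m$, so the state of an inner node is none of these.

Now suppose that nodes $u,u'$ of the same player have the same state, and use induction on the height of $u$. If $u$ is a leaf, then $u'$ is a leaf with the same number, so $u=u'$. Otherwise both are inner and have the same belief. Some child of $u$ and some child of $u'$, belonging to the same player, then have the same state. These children are the same node by the induction hypothesis, so again $u=u'$.

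Let $W_i$ consist of $o_i$, the $c_i^m$, the $e_i^m$, and the states of all inner nodes of player $i$. Then (a) holds. Let $q_{i,x}$ agree with $\chi_{i,x}$ outside $W_i$. Within $W_i$, let it hold exactly at the states of inner nodes whose label is in $Z_x$. By the claim, each such state has a unique label. Since every label occurs, distinct $x$ give distinct sets $q_{i,x}$. Let $\mathcal L$ be the language that these sets generate.

*The probability.* Generate a random $i$-tree as follows. With probability $1-1/(4n)$ it is a leaf. Otherwise, independently choose a uniform strategy, a random label, and a weight vector. The vector has length $m$ with probability $2^{-m}$, and is drawn from a fixed distribution that is positive on every allowed vector. Then generate the children independently in the same way.

The expected number of children is less than $1/2$, so the tree is almost surely finite. Each finite $i$-tree $T$ has a probability $\pi_i(T)>0$. Let $\lambda_i$ be the distribution of the state of the root. We show that it is tame for $\Omega_i$.

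*Positivity.* It suffices to show that for each nonempty $\varphi\in\mathcal L_i$ there is a finite $i$-tree $T$ such that $\varphi$ holds at the state of every node whose subtree is $T$. We use induction on depth. Let $(\sigma,\mu)$ satisfy $\varphi$. Give the root of $T$ the strategy $\sigma$ and a label that reproduces the truth values at $(\sigma,\mu)$ of the finitely many $q_{i,x}$ in $\varphi$. Such a label exists because every pattern has positive probability.

If the depth is 0, any weights and children will do. Otherwise, use (2) to choose a vector with entries in $K$ that is similar to the cell vector of $\mu$, and take its positive entries as weights. Each of the corresponding cells is a product of nonempty formulas of smaller depth. The induction hypothesis supplies a group of children for that cell. The resulting tree has the required property.

*Countably many values.* Define the *ideal* truth value of an expression at a tree recursively. At a leaf of player $i$, use its truth value at $c_i^0$. At an inner root, read $\mathit{play}_i$ from the strategy and $q_{i,x}$ from the label, and compute $\mathit{RAT}_i$ and $\mathit{pr}_i$ from the weights and the ideal truth values at the children. Let $\lambda_i^*(\varphi)$ be the probability that $\varphi$ is ideally true at a random $i$-tree.

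We show by induction on depth that $\lambda_i^*$ takes countably many values. Given that the root is inner and given its weights, its strategy, its label, and the cells ideally satisfied by its groups of children are independent. Thus $\lambda_i^*(\varphi)$ is determined by

- the truth value of $\varphi$ at $c_i^0$;
- the table of $\varphi$;
- the probabilities of the membership patterns for its generators, which are rational; and
- if the depth is positive, the probabilities of its cells, which are products of values of the $\lambda_j^*$ at smaller depth.

Each of these items ranges over a countable set, as required.

It remains to compare $\lambda_i^*$ with $\lambda_i$. All generators are false at $o_j$, $c_j^m$, and $e_j^m$. Induction on $m\ge1$ shows that $c_j^m$ and $o_j$ agree on expressions of depth less than $m$. Hence $e_j^m$ and $c_j^0$ agree on expressions of depth at most $m$.

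It follows that, for an expression $\varphi$ of depth $d$, actual and ideal truth agree at the root of every tree whose leaves all have numbers greater than $d$. Only finitely many trees fail this condition. So $\lambda_i(\varphi)-\lambda_i^*(\varphi)$ lies in the countable additive group generated by the numbers $\pi_i(T)$. Thus $\lambda_i$ takes only countably many values on $\mathcal L_i$. ∎

### 5.2 The Later Rounds

**Lemma 5.3:** *Let $\mathcal L$ be generated by Borel sets $q_{i,x}\subseteq\Omega_i$, and suppose that $\lambda_j$ is tame for $F_j^k$ for every $j$. Then $\mathcal L$ supports $k+1$ rounds. If no $q_{i,x}$ meets $F_i^{k+1}$, then $F_i^{k+1}$ has a tame probability. The beliefs at its atoms can be taken to be concentrated on the atoms of $\prod_{j\ne i}\lambda_j$.*

**Proof:** The hypothesis implies that $\mathcal L$ supports $k$ rounds. Fix $i$, and put $\lambda=\prod_{j\ne i}\lambda_j$. Every formula in $\mathcal L_{-i}$ is a finite disjoint union of products of formulas. So $\lambda$ fits $F^k_{-i}$ and takes countably many values on $\mathcal L_{-i}$. By Proposition 2.4, $F_i^{k+1}\ne\emptyset$.

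Suppose now that no $q_{i,x}$ meets $F_i^{k+1}$. Let $K'$ be the countable field generated by $K$ and the values of $\lambda$ on $\mathcal L_{-i}$. Draw $(w_0,\dots,w_m)$ from a fixed distribution with full support on the countable set of probability vectors with $m\ge1$ and positive entries in $K'$. Draw $y_1,\dots,y_m$ independently from $\lambda$, and put
$$\mu=w_0\lambda+\sum_{l=1}^m w_l\delta_{y_l}.$$
Finally, choose $\sigma$ uniformly among the best responses to $\mu$ that lie in $X_i^k$. By Lemma 2.3(c) and Proposition 2.4, this is possible and $(\sigma,\mu)\in F_i^{k+1}$. The distribution $\lambda'$ of $(\sigma,\mu)$ is concentrated on a countable set, and the beliefs are of the stated form.

Let $\varphi\in\mathcal L_i$ hold at some $(\tau,\nu)\in F_i^{k+1}$. Let $P_1,\dots,P_m$ be the cells of $\varphi$ that meet $F^k_{-i}$. By Lemma 2.3(a), these are exactly the cells of positive probability under $\nu$, and also under $\lambda$. By (2), there is a vector with entries in $K$ similar to the cell vector of $\nu$. Write $p_l>0$ for its entry at $P_l$. Choose a rational $w_0>0$ so small that
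$$w_l=p_l-w_0\lambda(P_l)>0\qquad(l=1,\dots,m).$$
Then $(w_0,\dots,w_m)$ is a probability vector with entries in $K'$.

With positive probability, this vector is drawn and $y_l\in P_l$ for every $l$. In that event $\mu(P_l)=p_l$ for every $l$. By similarity, $\tau$ is a best response to $\mu$, so it is chosen with positive probability. All generators about $i$ are false at both $(\tau,\mu)$ and $(\tau,\nu)$, so $(\tau,\mu)$ satisfies $\varphi$. Hence $\lambda'(\varphi)>0$.

Finally, for any expression $\varphi$ and any cell $P$ of it,
$$\mu(P)=w_0\lambda(P)+\sum_{l:\,y_l\in P}w_l.$$
The conditional distribution of $\sigma$ depends only on this cell vector, and the generators about $i$ are false. So $\lambda'(\varphi)$ is determined by the table of $\varphi$ and the finitely many numbers $\lambda(P)\in K'$. Thus $\lambda'$ takes countably many values, and is tame. ∎

We can now prove the theorem.

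**Proof of Theorem 5.1:** For $r=0$, take $\mathcal L^4$, in which the singletons form an uncountable antichain. For $r\ge1$, we need Borel sets that separate the levels and do not depend on the language. Let $H_i^1$ consist of the states whose belief is positive on every nonempty formula of $\mathcal L^3_{-i}$. For $k\ge1$, let $H_i^{k+1}$ consist of the states whose belief gives probability 1 to $H^k_{-i}=\prod_{j\ne i}H^k_j$.

These sets are Borel, and we claim that $H_i^1,H_i^2,\dots$ are pairwise disjoint. For each $j$, choose $l\ne j$. Let $\theta_j^1$ be $\mathit{pr}_j(\mathit{play}_l(a_l))=1$, and let $\theta_j^{k+1}$ be $\mathit{pr}_j(\theta_l^k)=1$. By induction, $\theta_j^k$ is a nonempty formula of $\mathcal L^3_j$ disjoint from $H_j^k$. A state in $H_i^1$ gives $\theta_j^k$ positive probability for $j\ne i$, so it is not in $H_i^{k+1}$. Moreover, disjointness at levels $k,k'$ for all players implies disjointness at levels $k+1,k'+1$. The claim follows.

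For every language,

$$F_i^k\subseteq H_i^k\setminus W_i\qquad(k\ge1).\tag{4}$$

The inclusion in $H_i^k$ is immediate by induction. A belief with finite support gives probability 0 to some nonempty formula of $\mathcal L^3_{-i}$, so $F_i^1$ misses $W_i$. If a state were in both $F_i^{k+1}$ and $W_i$, an atom of its belief would be in both $F^k_{-i}$ and $W_{-i}$. This proves (4) by induction.

Now put
$$V_i=\Omega_i\setminus\bigcup_{1\le k<r}H_i^k.$$
Let the sets $\chi_{i,x}$ list all Borel subsets of $V_i$, and let $\mathcal L$ be the language given by Lemma 5.2. Each $\mathcal L_i$ has the cardinality of the continuum. Since $q_{i,x}\subseteq V_i\cup W_i$, (4) shows that no $q_{i,x}$ meets $F_i^k$ for $1\le k<r$. Starting from Lemma 5.2 and applying Lemma 5.3 repeatedly, we obtain tame probabilities for all the $F_i^k$ with $k<r$. So $\mathcal L$ has rank at least $r$.

Suppose that $r$ is finite. We show by induction that $F_i^k$ is uncountable for all $k\le r$. This holds for $k=0$. If it holds for some $k<r$, choose $\mu$ that fits $F^k_{-i}$ and $y\in F^k_{-i}$ with $\delta_y\ne\mu$. The beliefs $w\mu+(1-w)\delta_y$, for $0<w\le1$, are distinct. By Lemma 2.3(c) and Proposition 2.4, each occurs at a state of $F_i^{k+1}$.

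By (4) and disjointness, $F_i^r\subseteq V_i\setminus W_i$. So every singleton in $F_i^r$ is the intersection of $F_i^r$ with some $q_{i,x}$. For $j\ne i$, this gives an uncountable antichain on $F^r_{-j}$. Hence $F_j^{r+1}=\emptyset$, and the rank is exactly $r$.

Finally, suppose that $r=\infty$. Part (a) holds for $k=0$, since the $q_{i,x}$ are distinct. For the inductive step, let $j\ne i$ and suppose that $\psi,\psi'\in\mathcal L_j$ differ at a point of $F_j^k$. Extend this point to $y\in F^k_{-i}$, and let $\mu$ fit $F^k_{-i}$. The belief $\frac13\mu+\frac23\delta_y$ occurs at a state of $F_i^{k+1}$, and satisfies exactly one of $\mathit{pr}_i(\psi)\ge1/2$ and $\mathit{pr}_i(\psi')\ge1/2$. This proves (a).

For (b), let $S_i$ consist of $W_i$ and the atoms of the tame probabilities constructed for the sets $F_i^k$. By Lemmas 5.2 and 5.3, the beliefs at states of $S_i$ are concentrated on $S_{-i}$. If $\sigma\in X_i^k$, then $\mathit{play}_i(\sigma)$ meets $F_i^k$ by Proposition 2.4, so it contains an atom of the tame probability for $F_i^k$. ∎

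When $r=1$, we have $V_i=\Omega_i$. The resulting language expresses every $\mathcal L^4$ property of a player outside one fixed countable set of states, and it still supports the first round.

Theorems 4.1 and 5.1 together also show that there is no largest language for which HP's characterization holds. Take $\mathcal L$ uncountable of infinite rank, and choose $\chi$ such that $\mathcal L[\chi]$ has rank 0. Then $\mathcal L$ and the countable language $\mathcal L^3[\chi]$ each characterize every round of deletion, but no language containing both supports even one. We do not know an intrinsic description of all the languages of infinite rank.

## References

Brandenburger, A. and E. Dekel (1993). Hierarchies of beliefs and common knowledge. *Journal of Economic Theory 59*, 189–198.

Brandenburger, A., A. Friedenberg, and H. J. Keisler (2008). Admissibility in games. *Econometrica 76*, 307–352.

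Catonini, E. and N. De Vito (2023). Cautious belief and iterated admissibility. arXiv:2305.15330.

Erdős, P. (1964). An interpolation problem associated with the continuum hypothesis. *Michigan Mathematical Journal 11*, 9–10.

Fagin, R., J. Y. Halpern, and N. Megiddo (1990). A logic for reasoning about probabilities. *Information and Computation 87*, 78–128.

Halpern, J. Y. and G. Lakemeyer (2001). Multi-agent only knowing. *Journal of Logic and Computation 11*, 41–70.

Halpern, J. Y. and R. Pass (2009). A logical characterization of iterated admissibility. arXiv:0906.4326.

Halpern, J. Y. and R. Pass (2019). A conceptually well-founded characterization of iterated admissibility using an "all I know" operator. arXiv:1907.09106.

Hausdorff, F. (1936). Über zwei Sätze von G. Fichtenholz und L. Kantorovitch. *Studia Mathematica 6*, 18–19.

Heifetz, A. and D. Samet (1998). Topology-free typology of beliefs. *Journal of Economic Theory 82*, 324–341.

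Horn, A. and A. Tarski (1948). Measures in Boolean algebras. *Transactions of the American Mathematical Society 64*, 467–497.

Keisler, H. J. and B. S. Lee (2023). Common assumption of rationality. Manuscript, version of July 2023.

Kelley, J. L. (1959). Measures on Boolean algebras. *Pacific Journal of Mathematics 9*, 1165–1177.

Levesque, H. J. (1990). All I know: a study in autoepistemic logic. *Artificial Intelligence 42*, 263–309.

Mertens, J.-F. and S. Zamir (1985). Formulation of Bayesian analysis for games with incomplete information. *International Journal of Game Theory 14*, 1–29.

Pearce, D. G. (1984). Rationalizable strategic behavior and the problem of perfection. *Econometrica 52*, 1029–1050.

Samuelson, L. (1992). Dominated strategies and common knowledge. *Games and Economic Behavior 4*, 284–313.
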